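\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\title[PPT square with one generic state]{The PPT square conjecture holds for a generic induced state and every PPT partner of the same size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\rho$ be a random induced state on $\C^d\otimes\C^d$ with environment dimension $s\geq 7d^2/2$. We show that for large $d$, with probability at least $1-e^{-cs}$, the entanglement swapping of $\rho$ and $\sigma$ is separable simultaneously for all PPT states $\sigma$ on $\C^d\otimes\C^d$ and all measurement outcomes. This range of $s$ contains the whole regime in which $\rho$ is typically PPT, and $\sigma$ may depend on $\rho$. The outer system of $\sigma$ may have dimension up to $d^{3/2-\eta}$ for any fixed $\eta>0$. If $s\geq 50d^2$, then $\sigma$ may be any one-copy undistillable state of any size. For this larger class of partners the order $d^2$ is optimal.
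\end{abstract}

\maketitle

\section{Introduction}

Entanglement swapping is the elementary step of a quantum repeater. Alice shares a state $\rho$ with Charlie, Charlie shares a state $\sigma$ with Bob, and Charlie measures his two systems jointly. If both links are maximally entangled, a suitable measurement leaves Alice and Bob maximally entangled. States with positive partial transpose (PPT) lie at the other extreme: they can be entangled, but they cannot be distilled \cite{HHH}. One may ask whether their entanglement survives a swap at all.

The PPT square conjecture, which goes back to B\"auml and Christandl (see \cite{Bau,CMW}), predicts that it does not: \emph{if $\rho$ and $\sigma$ are PPT, then every outcome of every measurement of Charlie leaves Alice and Bob in a separable state.} In terms of maps, a composition of two PPT maps should be entanglement breaking.

The conjecture holds for qutrits \cite{CYT,CMW}. It is now known to fail in general. A counterexample in local dimension ten was found by OpenAI \cite{OAI}, and Correia and Faisal showed that no fixed number of compositions suffices \cite{CF}. The question that remains is how common the counterexamples are.

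The first result on this question is due to Collins, Yin and Zhong \cite{CYZ}. They take two \emph{independent} random induced states on $\C^d\otimes\C^d$, with an environment dimension $s>4d^2$ that makes them typically PPT, and one fixed Bell outcome. They conclude that the swapped state is separable with high probability. They leave open the case $\sigma=\rho$, and suggest that correlated states might give counterexamples. Nechita and Park \cite{NP} allow arbitrary correlations, but in a different model, in which both channels are random and diagonal orthogonal covariant. Statements with one \emph{arbitrary} PPT map are known for qutrits, see also \cite{AL}, and when the other map belongs to certain classes of Schmidt number at most two \cite{Park}.

In this article we keep the model of \cite{CYZ} for $\rho$ and remove all randomness from $\sigma$ and from the measurement. Let $k$ be the dimension of Bob's system, fix $0<\eta\leq 1/2$, and let $d$ be large.
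\begin{enumerate}
\item If $s\geq 7d^2/2$, then with probability at least $1-e^{-cs}$ the swapped state is separable for \emph{every} PPT state $\sigma$ with $k\leq d^{3/2-\eta}$ and \emph{every} outcome (Theorem \ref{thm:main}).
\item If $s\geq 50d^2$, the same holds for every $k$ and every one-copy undistillable $\sigma$, hence for every bound entangled partner. If $s=\lfloor\lambda d^2\rfloor$ with fixed $\lambda<4$, this statement fails with high probability, already for $k=d$ (Theorem \ref{thm:und}).
\end{enumerate}
Since $7/2<4$, the first statement contains the separability theorem of \cite{CYZ}. It also covers $\sigma=\rho$, and a partner chosen by an adversary who knows $\rho$. In fact, uniformly in $s$, the PPT states that take part in any counterexample of local dimension $d$ have exponentially small induced measure (Corollary \ref{cor:alls}).

Our approach is as follows. After normalization the swapped state is $I+X$, where $X$ is the image of a centered Wishart matrix under a map that depends on the partner. Since the partner is arbitrary, $X$ has no unitary invariance, and we need deterministic tests for separability. We obtain them from Gaussian averages of product operators. The first test, Proposition \ref{prop:basic}, involves only $\|X\|$, $\|X^\Gamma\|$ and $\|\Tr_1X^2\|$, and gives the range $s\geq50d^2$. To get below the PPT threshold we prove a finer test, Proposition \ref{prop:fine}, for matrices with few large eigenvalues. We verify its hypotheses for all partners at once through a Gaussian width estimate.

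Several ingredients have antecedents. The three norms in the first test are those of the Khintchine inequalities for chaos of order two of Haagerup and Pisier \cite{HP}, and its self-improving proof is in the spirit of Haagerup and Musat \cite{HM}. Averages of squares of polynomials were used to produce separable states in \cite{FF,NOP}. Comparing a Wishart matrix with a GUE matrix in a gauge is the method of Aubrun, Szarek and Ye \cite{ASY}. The random compression in the width estimate is a variant of Maurey's empirical method.

Section 2 collects facts on block matrices and Gaussian variables. Section 3 contains the random matrix estimates. In Section 4 we prove the separability tests and the main theorems, and Section 5 lists some open questions.

\section{Preliminaries}

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $e_{ij}$ for matrix units, and $\re Z=(Z+Z^*)/2$. A matrix in $M_d\otimes M_k$ is \emph{separable} if it is a sum of tensor products of positive semidefinite matrices. The separable matrices form a closed convex cone, with $I$ in its interior relative to the Hermitian matrices \cite{GB}.

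\subsection{Some facts on block matrices}

We decompose $Z\in M_d\otimes M_k$ in two ways,
\[
Z=\sum_{i,j}e_{ij}\otimes Z_{ij}=\sum_{a,b}Z^{ab}\otimes e_{ab}.
\]
The partial transpose $\Gamma$ and the partial trace $\Tr_1$ act on the \emph{first} factor. For Hermitian $A\in M_k$ put $Z[A]=(I\otimes A)Z(I\otimes A)$. We use the norms
\[
\|Z\|_\Gamma=\max(\|Z\|,\|Z^\Gamma\|),\qquad
\|Z\|_c=\|\Tr_1Z^*Z\|^{1/2}=\Big\|\sum_{i,j}(Z_{ij})^*Z_{ij}\Big\|^{1/2}.
\]

\begin{lemma}\label{lem:prod}
We have $\|Z^\Gamma\|_c=\|Z\|_c$, $\|YZ\|_c\leq\|Y\|\|Z\|_c$, and $\|(Y^*Z)^\Gamma\|\leq\|Y\|_c\|Z\|_c$.
\end{lemma}

\begin{proof}
The first two statements follow from the definition. For vectors $\xi=\sum e_i\otimes\xi_i$ and $\zeta=\sum e_i\otimes\zeta_i$,
\[
\langle\xi,(Y^*Z)^\Gamma\zeta\rangle=\sum_{i,j,l}\langle Y_{li}\xi_j,Z_{lj}\zeta_i\rangle .
\]
By Cauchy--Schwarz, this is at most $\|Y\|_c\|\xi\|\,\|Z\|_c\|\zeta\|$ in modulus.
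\end{proof}

Let $\omega\in M_k$ be positive definite of trace one, with eigenvalues $\omega_a$, and take the blocks $Z^{ab}$ in an eigenbasis of $\omega$. Define a norm by
\begin{equation}\label{eq:h}
\|Z\|_h^2=\sup_\omega\sum_{a,b}\frac{2\omega_a\omega_b}{\omega_a+\omega_b}\|Z^{ab}\|_2^2
=\sup_\omega\,2\int_0^\infty\big\|Z[e^{-t\omega^{-1}/2}]\big\|_2^2\,dt .
\end{equation}
It is invariant under $\Gamma$ and under adjoints. Note that
\[
\Tr(\omega\Tr_1Z^*Z)=\sum_{a,b}\omega_b\|Z^{ab}\|_2^2.
\]
The weight in \eqref{eq:h} is at most $2\omega_b$, and also at most $(\omega_a+\omega_b)/2$. Hence $\|Z\|_h\leq\sqrt2\|Z\|_c$ in general, and $\|Z\|_h\leq\|Z\|_c$ for Hermitian $Z$.

In the next two lemmas, $\ell=1+\lceil\log_2k\rceil$.

\begin{lemma}\label{lem:split}
Every Hermitian $E\in M_d\otimes M_k$ can be written as $E=U+U^*$ with $\|U\|_\Gamma\leq\ell\|E\|_\Gamma$ and $\|U\|_c\leq\frac12\|E\|_h$.
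\end{lemma}

\begin{proof}
The matrices $U$ with $U+U^*=E$ and $\|U\|_\Gamma\leq\ell\|E\|_\Gamma$ form a compact convex set. The function $\Tr(\omega\Tr_1U^*U)$ is convex in $U$ and linear in the state $\omega$. By the minimax theorem and continuity, it suffices to find, for each positive definite state $\omega$, an element of this set at which the function is at most $\frac14\|E\|_h^2$.

In an eigenbasis of $\omega$ put $U^{ab}=\frac{\omega_a}{\omega_a+\omega_b}E^{ab}$. Then $U+U^*=E$, and symmetrizing in $a,b$ gives
\[
\sum_{a,b}\omega_b\|U^{ab}\|_2^2=\frac12\sum_{a,b}\frac{\omega_a\omega_b}{\omega_a+\omega_b}\|E^{ab}\|_2^2\leq\frac14\|E\|_h^2 .
\]
Let $t_a$ be independent exponential variables of rates $\omega_a$, so that $\Pb(t_a<t_b)=\omega_a/(\omega_a+\omega_b)$ for $a\neq b$. Then $U$ is half the block diagonal of $E$ plus an average of strictly upper triangular parts of $E$, taken in random orders of the basis. By repeated bisection, such a part is a sum of $\lceil\log_2k\rceil$ terms, each a direct sum of submatrices of $E$. So $\|U\|\leq\ell\|E\|$. The construction commutes with $\Gamma$, so also $\|U^\Gamma\|\leq\ell\|E^\Gamma\|$.
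\end{proof}

We call a Hermitian $Y\in M_d\otimes M_k$ \emph{$\varepsilon$-flat} if, for every $m\geq 1$ and every projection $P\in M_k$ of rank $m$, the $m$ largest singular values of $Y[P]$ sum to at most $\varepsilon m$. A flat matrix may have large eigenvalues, but they can be confined to a projection with small partial trace.

\begin{lemma}\label{lem:thin}
Let $Y$ be $\varepsilon$-flat with $0<\varepsilon\leq1$ and $\|Y\|\leq L$, and put $\delta=\ell\varepsilon^{1/4}$. There is a projection $\Pi\in M_d\otimes M_k$ with $\|\Pi\|_c\leq\sqrt{2L}\,\delta$ and $\|\Pi^\perp Y\Pi^\perp\|\leq4\delta$.
\end{lemma}

\begin{proof}
Start with $P_0=I_k$. Given a projection $P_j$ of rank $m_j$, let $S_j$ be the part of the spectral decomposition of $Y[P_j]$ that belongs to the $m_j$ eigenvalues of largest modulus. Flatness gives
\[
\|Y[P_j]-S_j\|\leq\varepsilon,\qquad \|S_j\|_2^2\leq L\varepsilon m_j .
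\]
Let $P_{j+1}\leq P_j$ be the spectral projection of $\Tr_1S_j^2$ for $(2L\varepsilon,\infty)$. Then $m_{j+1}\leq m_j/2$, so $P_\ell=0$.

Put $R_j=I\otimes(P_j-P_{j+1})$ and $V_j=(I-\frac12R_j)S_jR_j$. Then $S_j-S_j[P_{j+1}]=V_j+V_j^*$ and $\|V_j\|_c\leq\|S_jR_j\|_c\leq\sqrt{2L\varepsilon}$. Moreover
\[
\|Y[P_j]-Y[P_{j+1}]-V_j-V_j^*\|\leq2\varepsilon .
\]
Thus $V=\sum_{j<\ell}V_j$ satisfies $\|Y-V-V^*\|\leq2\ell\varepsilon$ and $\|V\|_c\leq\ell\sqrt{2L\varepsilon}$.

Let $\Pi$ be the spectral projection of $V^*V$ for $(\sqrt\varepsilon,\infty)$. Since $\Pi\leq V^*V/\sqrt\varepsilon$, we have $\|\Pi\|_c^2\leq2L\delta^2$. Since $\|V\Pi^\perp\|\leq\varepsilon^{1/4}$, we have $\|\Pi^\perp Y\Pi^\perp\|\leq2\ell\varepsilon+2\varepsilon^{1/4}\leq4\delta$.
\end{proof}

\subsection{Gaussian calculus}

A standard complex Gaussian variable $g$ has $\E|g|^2=1$. All our separability certificates come from the following identity.

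\begin{lemma}\label{lem:Q}
For $\kappa>0$ and $Z\in M_d\otimes M_k$, the matrix
\[
Q(\kappa,Z)=\kappa^2I+\kappa(Z+Z^*)+Z^*Z+\big((Z^\Gamma)^*Z^\Gamma\big)^\Gamma+I\otimes\Tr_1Z^*Z
\]
is separable.
\end{lemma}

\begin{proof}
Let $g\in\C^d$ be a standard Gaussian vector. Put $\xi_{ij}=\bar g_ig_j-\delta_{ij}$ and $h=\kappa I+\sum\xi_{ij}Z_{ij}$, so that $h^*=\kappa I+\sum\xi_{ij}(Z^*)_{ij}$. The Wick formula gives $\E\xi_{ij}=0$ and
\[
\E\,\xi_{ij}\xi_{lm}=\delta_{jl}\delta_{mi},\qquad
\E\,\xi_{qp}\xi_{ij}\xi_{lm}=\delta_{pi}\delta_{jl}\delta_{mq}+\delta_{pl}\delta_{mi}\delta_{jq}.
\]
The matrix $\E[gg^*\otimes h^*h]$ is separable. Its $(p,q)$ block is $\E[(\delta_{pq}+\xi_{qp})h^*h]$, which equals
\[
\delta_{pq}(\kappa^2I+\Tr_1Z^*Z)+\kappa(Z+Z^*)_{pq}+\sum_j(Z^*)_{pj}Z_{jq}+\sum_i(Z^*)_{iq}Z_{pi}.
\]
This is the $(p,q)$ block of $Q(\kappa,Z)$.
\end{proof}

Fix a Hilbert--Schmidt orthonormal basis $(b_i)$ of $M_d$ consisting of Hermitian matrices. For Hermitian $D\in M_d\otimes M_d$, let $\widehat D$ be the real matrix with entries $\Tr D(b_i\otimes b_j)$. Put $\|D\|_R=\|\widehat D\|\leq\|D\|_2$. This is the operator norm of the realignment of $D$.

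Let $H$ be the GUE matrix for which $\widehat H$ has independent real $N(0,1)$ entries. For a bounded set $\cT$ of Hermitian matrices put
\[
w(\cT)=\E\sup_{\tau\in\cT}|\Tr H\tau| .
\]

Let $G$ be a $d^2\times s$ matrix of independent standard complex Gaussians, and put
\[
W=GG^*,\qquad \Delta=\Delta^{(s)}=W/s-I .
\]
The induced measure $\mu_{d^2,s}$ is the law of $W/\Tr W$ \cite{ZS}. We have $\E\|\Delta\|_2^2=d^4/s$.

We use the following known facts. For (G1)--(G3) see \cite{AS,Ver}.
\begin{itemize}
\item[(G1)] (Sudakov--Fernique.) If a centered Gaussian process $(Y_\tau)$ is linear in $\tau$ and $\E Y_\tau^2\leq L^2\|\tau\|_2^2$, then $\E\sup_{\cT}|Y_\tau|\leq Lw(\cT)$. In particular $w(\Lambda\cT)\leq\|\Lambda\|_{2\to2}\,w(\cT)$ for linear $\Lambda$.
\item[(G2)] For every closed set $\mathcal A$ and $r>0$, we have $\Pb(G\in\mathcal A)\,\Pb(\operatorname{dist}_2(G,\mathcal A)>r)\leq e^{-r^2/2}$.
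\item[(G3)] $\E\|H\|_R\leq2d$. An $n\times s$ standard complex Gaussian matrix has norm at most $C(\sqrt n+\sqrt s)+r$ with probability at least $1-e^{-r^2}$.
\item[(G4)] Let $s=\lfloor\lambda d^2\rfloor$ with $\lambda>0$ fixed, put $x=\lambda^{-1/2}$, and let $d\to\infty$. In probability, the empirical spectrum of $\Delta^\Gamma$ converges to the semicircle law on $[-2x,2x]$, and the extreme eigenvalues converge to $\pm2x$ \cite[Theorems 1 and 2]{Aub}. If $\lambda>1$, the extreme eigenvalues of $\Delta$ converge in probability to $x^2\pm2x$, and $\E\|G\|/\sqrt s\to1+x$ \cite{AS,BS}.
\item[(G5)] For Hermitian $A_t\in M_n$, $n\geq2$, and independent signs $\epsilon_t$, we have $\E\|\sum\epsilon_tA_t\|\leq C\sqrt{\log n}\,\|\sum A_t^2\|^{1/2}$ \cite{Tro}.
\end{itemize}

\section{Entanglement swapping of a Wishart matrix with an arbitrary state}

For positive semidefinite $J\in M_d\otimes M_k$, let $\Psi_J:M_d\to M_k$ be the completely positive map $\Psi_J(e_{ij})=J_{ij}$, and put $\cL_J=\id\otimes\Psi_J$. Up to normalization, $\cL_J(W)$ is the swap of $W$ and $J$ for the Bell outcome. We shall see in Section 4.1 that it is enough to consider $J$ in the set
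\[
\cJ=\{J\in M_d\otimes M_k:\ 0\leq J\leq I,\ \Tr_1J\leq I\}.
\]
Every $J\in\cJ$ satisfies $\|J\|_c\leq1$, because $J^2\leq J$.

\begin{lemma}\label{lem:L}
Let $J\in\cJ$, let $D$ be Hermitian, and let $0\leq A\leq I_k$. Then
\[
\cL_J(D)^\Gamma=\cL_J(D^\Gamma),\qquad\|\cL_J(D)\|\leq\|D\|,\qquad\|\cL_J(D)\|_c\leq\|D\|_R .
\]
Moreover $J[A]\in\cJ$ and $\cL_J(D)[A]=\cL_{J[A]}(D)$.
\end{lemma}

\begin{proof}
The map $\Psi_J$ is completely positive and $\Psi_J(I)=\Tr_1J\leq I$, so only the bound on $\|\cdot\|_c$ needs an argument. The singular value decomposition of $\widehat D$ gives $D=\sum s_i\,u_i\otimes v_i$, with Hermitian orthonormal bases $(u_i)$, $(v_i)$ and $0\leq s_i\leq\|D\|_R$. Since $J=\sum v_i^T\otimes\Psi_J(v_i)$,
\[
\Tr_1\cL_J(D)^2=\sum s_i^2\Psi_J(v_i)^2\leq\|D\|_R^2\Tr_1J^2\leq\|D\|_R^2\,I.\qedhere
\]
\end{proof}

\subsection{Comparison and concentration}

\begin{lemma}\label{lem:compare}
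For every bounded set $\cT$ of Hermitian matrices,
\[
\E\sup_{\tau\in\cT}|\Tr\Delta\tau|\leq\frac{\sqrt2\,\E\|G\|}{s}\,w(\cT).
\]
In particular, if $s=\lfloor\lambda d^2\rfloor$ with $\lambda=x^{-2}>1$, then $\E\|\Delta\|_R\leq2\sqrt2\,x(1+x)+o(1)$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$. By Jensen's inequality we may replace $s\Delta$ by $GG^*-G'G'^*=UV^*+VU^*$. Here $U=(G+G')/\sqrt2$ and $V=(G-G')/\sqrt2$ are again independent copies of $G$. Given $V$, the process $2\re\Tr(V^*\tau U)$ is Gaussian, with variance $2\|V^*\tau\|_2^2\leq2\|V\|^2\|\tau\|_2^2$. Now apply (G1). For the last statement take $\cT=\{u\otimes v\}$, with $u,v$ Hermitian and $\|u\|_2=\|v\|_2=1$, and use (G3) and (G4).
\end{proof}

\begin{lemma}\label{lem:conc}
Fix $\lambda,u>0$. There is $c>0$ such that, for large $d$, all $s\geq\lfloor\lambda d^2\rfloor$ and all real functions $f$ on Hermitian matrices that are $3$-Lipschitz for $\|\cdot\|_2$,
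\[
\Pb\big(|f(\Delta)-\E f(\Delta)|>u\big)\leq e^{-cs}.
\]
If $f$ is also convex, then $\E f(\Delta^{(s)})$ is nonincreasing in $s$.
\end{lemma}

\begin{proof}
Assume $u\leq1$ and $f(0)=0$, and let $m$ be a median of $f(\Delta)$. By (G3) there is $C=C(\lambda)$ such that, for large $d$, the set $\mathcal A=\{f(\Delta)\leq m,\ \|G\|\leq C\sqrt s\}$ has probability at least $1/4$. If $G$ is within Hilbert--Schmidt distance $v\sqrt s$ of a point $G'\in\mathcal A$, with $v\leq1$, then $\|\Delta-\Delta'\|_2\leq(2C+1)v$. Use (G2) with $v=u/(12C+6)$, and repeat the argument for $-f$. This gives
\[
\Pb(|f(\Delta)-m|>u/2)\leq8e^{-v^2s/2}.
\]
Since $\E f(\Delta)^2\leq9d^4/s=O(d^2)$, also $|m|=O(d)$, and Cauchy--Schwarz yields $|\E f(\Delta)-m|\leq u/2+o(1)$. The first claim follows.

For $s\geq s'$, the matrix $\Delta^{(s)}$ is the average of the copies of $\Delta^{(s')}$ built from all choices of $s'$ columns of $G$. This gives the second claim.
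\end{proof}

\subsection{A Gaussian width estimate}

For the rest of Section 3, fix $0<\eta\leq1/2$ and put $k=\lfloor d^{3/2-\eta}\rfloor$. For matrices $K,J\in M_d\otimes M_n$, with any $n$, define
\[
K*J=\sum_{a,b}K^{ab}\otimes\overline{J^{ab}}\in M_d\otimes M_d .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\|K*J\|_2\leq\|K\|_2\|J\|_2,\qquad|\Tr H(K*J)|\leq\|H\|_R\|K\|_2\|J\|_2 .
\end{equation}
If $J\geq0$, the adjoint of $\Psi_J$ sends $e_{ab}$ to $\overline{J^{ab}}$. Hence
\begin{equation}\label{eq:dual}
K*J=(\id\otimes\Psi_J^*)(K),\qquad\Tr K\cL_J(D)=\Tr (K*J)D .
\end{equation}
For real $m\geq1$ let
\begin{gather*}
\cK_m=\{K\in M_d\otimes M_k:0\leq K\leq I,\ \Tr K\leq m\},\qquad\cJ_m=\cJ\cap\cK_m,\\
\cT_m=\{m^{-1}K*J:\ K\in\cK_m,\ J\in\cJ_m\},\qquad\cT=\bigcup_{1\leq m\leq k}\cT_m .
\end{gather*}
The elements of $\cT$ are positive with trace at most one. The set of all states has width of order $d$, and the point is that $\cT$ is polynomially thinner.

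\begin{proposition}\label{prop:width}
For large $d$ we have $w(\cT)\leq d^{1-\eta/7}$.
\end{proposition}

\begin{proof}
Rounding $m$ up to a power of two costs a factor $O(\log d)$ in the width. So it suffices to show $w(\cT_m)\leq Cd^{1-\eta/6}\sqrt{\log d}$ for each $1\leq m\leq2k$. Put
\[
\delta=d^{-\eta/3},\qquad q=\lceil d^{1-\eta/3}\rceil,\qquad p=\lceil\sqrt d\,\rceil .
\]

\emph{Step 1: reduction to low rank.} Remove from $K$ and from $J$ the eigenvalues that are at most $\delta$. The new matrices still lie in $\cK_m$ and $\cJ_m$, and have rank at most $m/\delta$. Each removed part has Hilbert--Schmidt norm at most $\sqrt{\delta m}$, while $\|K\|_2,\|J\|_2\leq\sqrt m$. By \eqref{eq:CS} and (G3), this changes the width by at most $4d\sqrt\delta$. From now on $K$ and $J$ have rank at most $m/\delta$, and $\tau=m^{-1}K*J$.

\emph{Step 2: removal of a small corner.} By \eqref{eq:dual} we have $0\leq\tau\leq I\otimes\varphi$, where $\varphi=\Psi_J^*(I)/m$ has trace at most one. Also $\Tr\tau\leq1$. Let $R$ be the projection onto the top $q$ eigenvectors of $\varphi$, and put $\cP_R(Z)=Z-Z[R]$. The map $\cP_R$ is an orthogonal projection for the Hilbert--Schmidt product. Since $\|R^\perp\varphi R^\perp\|\leq1/q$,
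\begin{equation}\label{eq:small}
\|\cP_R\tau\|_2^2\leq2\|\tau(I\otimes R^\perp)\|_2^2\leq2\Tr\tau\cdot\|\tau[R^\perp]\|\leq2/q .
\end{equation}
The remaining part $\tau[R]$ is a subnormalized mixture of unit vectors of Schmidt rank at most $q$. These vectors have a $d^{-2}$-net of size $\exp(Cdq\log d)$, and $\E\|H\|_2\leq d^2$. The bound for the maximum of finitely many Gaussians gives
\[
\E\sup_\tau|\Tr H\tau[R]|\leq C\sqrt{dq\log d}.
\]

\emph{Step 3: random compression.} Let $S,T$ be independent $k\times p$ matrices with independent complex Gaussian entries of variance $1/p$. We write $\E'$ for the expectation over them. Put
\[
K'=(I\otimes S^*)K(I\otimes T),\qquad J'=(I\otimes S^*)J(I\otimes T),\qquad\tau'=m^{-1}K'*J'.
\]
The matrices $K',J'\in M_d\otimes M_p$ have rank at most $m/\delta$, and
\[
K'*J'=\sum_{a,a',b,b'}(SS^*)_{a'a}(TT^*)_{bb'}\,K^{ab}\otimes\overline{J^{a'b'}} .
\]
The entries of $SS^*-I$ are centered and mutually orthogonal in $L^2$, with second moment $1/p$. The same holds for $TT^*-I$. Therefore $\E'\tau'=\tau$, and
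\begin{align*}
m^2\,\E'\|\tau'-\tau\|_2^2={}&\frac1p\sum_{a,a'}\Big\|\sum_bK^{ab}\otimes\overline{J^{a'b}}\Big\|_2^2
+\frac1p\sum_{b,b'}\Big\|\sum_aK^{ab}\otimes\overline{J^{ab'}}\Big\|_2^2\\
&+\frac1{p^2}\|K\|_2^2\|J\|_2^2 .
\end{align*}
Expanding the squares shows that both sums equal $\Tr\big((\Tr_1K^2)(\Tr_1J^2)\big)$. This is at most $m$, because $\Tr_1J^2\leq I$. Together with \eqref{eq:small} and $p^2\geq q$, we obtain
\begin{equation}\label{eq:var}
\E'\|\cP_R\tau'\|_2^2\leq\frac3q+\frac2{mp}.
\end{equation}
Also $\E'\|K'\|_2^2=\|K\|_2^2$, and likewise for $J$. Hence $\E'\|K'\|_2\|J'\|_2\leq m$.

\emph{Step 4: a union bound over the compressed matrices.} Consider all triples $(K',J',R)$ in which $K',J'\in M_d\otimes M_p$ have rank at most $m/\delta$ and Hilbert--Schmidt norm one, and $R\in M_d$ is a projection of rank $q$. By the usual volumetric estimates, they have a net of precision $d^{-4}/4$ in each component, whose cardinality has logarithm at most
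\[
N=C\,(dpm/\delta+dq)\log d .
\]
To a triple we associate $v=\cP_R(K'*J')$. By \eqref{eq:CS}, every such $v$ is within $d^{-4}$, in Hilbert--Schmidt norm, of the matrix $v_0$ associated with a net point.

Let $\Xi$ be $d^{-2}\|H\|_2$ plus the maximum of $|\Tr Hv_0|/\|v_0\|_2$ over the net points with $v_0\neq0$. Then $\E\Xi\leq C\sqrt N$, and $|\Tr Hv|\leq\Xi(\|v\|_2+d^{-2})$ for every triple. By homogeneity, for all $K,J,S,T$,
\[
|\Tr H\cP_R\tau'|\leq\Xi\,\big(\|\cP_R\tau'\|_2+d^{-2}m^{-1}\|K'\|_2\|J'\|_2\big).
\]
The variable $\Xi$ depends only on $H$, and $R$ does not depend on $S,T$. Applying $\E'$ and using \eqref{eq:var}, we get for all $\tau$ at once
\[
|\Tr H\cP_R\tau|\leq C\,\Xi\,\big(q^{-1}+(mp)^{-1}\big)^{1/2}.
\]

Adding the three contributions gives
\[
\frac{w(\cT_m)^2}{d^2}\leq C\log d\,\Big(\delta+\frac qd+\frac{pm}{d\delta q}+\frac1{d\delta}+\frac1d+\frac q{dmp}\Big).
\]
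For $1\leq m\leq2d^{3/2-\eta}$, every term in the bracket is $O(d^{-\eta/3})$.
\end{proof}

\subsection{Estimates that hold for all partners}

\begin{theorem}\label{thm:uniform}
Fix $\lambda>1$, and put $s=\lfloor\lambda d^2\rfloor$ and $\varepsilon=d^{-\eta/8}$. With probability tending to one as $d\to\infty$, every $J\in\cJ$ satisfies:
\begin{enumerate}
\item $\cL_J(\Delta)$ and $\cL_J(\Delta)^\Gamma$ are $\varepsilon$-flat;
\item $\|\cL_J(\Delta)\|_h^2\leq d^2/s+2\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $\Gamma$ is an isometry, $w(\cT^\Gamma)=w(\cT)$. Lemma \ref{lem:compare}, Proposition \ref{prop:width} and Markov's inequality show that, with probability tending to one,
\[
|\Tr D\tau|\leq\varepsilon/2\qquad\text{for all }\tau\in\cT\text{ and }D\in\{\Delta,\Delta^\Gamma\}.
\]
Let $P\in M_k$ be a projection of rank $m$. Then $J[P]\in\cJ_m$ and $\cL_J(D)[P]=\cL_{J[P]}(D)$. The sum of the $m$ largest singular values of this matrix is $\Tr(K_+-K_-)\cL_{J[P]}(D)$, for two projections $K_\pm\in\cK_m$. By \eqref{eq:dual} it is at most $\varepsilon m$.

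(2) We first show that, with probability tending to one,
\begin{equation}\label{eq:quad}
\|\cL_J(\Delta)\|_2^2\leq\frac{d^2}s\|J\|_2^2+\varepsilon\Tr J\qquad\text{for all }J\in\cJ .
\end{equation}
Write $\Delta=s^{-1}\sum_t\xi_t$ with $\xi_t=g_tg_t^*-I$, where $g_t$ are the columns of $G$. Put $B_J(D,D')=\Tr\cL_J(D)\cL_J(D')$. We split $B_J(\Delta,\Delta)$ into diagonal and off-diagonal terms.

\emph{Diagonal terms.} Write $g_t=(\gamma_t\otimes I)\sum_ie_i\otimes e_i$, where $\gamma_t$ is a $d\times d$ standard Gaussian matrix, and put $w_t=\gamma_t^*\gamma_t$. The matrices $\cL_J(g_tg_t^*)=(\gamma_t\otimes I)J(\gamma_t\otimes I)^*$ and $\cL_J(I)=I\otimes\Tr_1J$ are positive. Hence
\[
B_J(\xi_t,\xi_t)\leq\sum_{a,b}\Tr\big((J^{ab})^*w_tJ^{ab}w_t\big)+d\|\Tr_1J\|_2^2 .
\]
Consider the self-adjoint operator $\Theta(y)=s^{-1}\sum_tw_tyw_t$ on $(M_d,\|\cdot\|_2)$. The Wick formula gives $\E\Theta(y)=d^2y+d\Tr(y)I$. Symmetrization, (G5) and the bound $\E\|w_t\|^4\leq Cd^4$ give
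\[
\E\|\Theta-\E\Theta\|\leq Cd^2\sqrt{(\log d)/s}=O(d\sqrt{\log d}).
\]
Since $\|J\|_2^2$ and $\|\Tr_1J\|_2^2$ are at most $\Tr J$,
\[
\frac1{s^2}\sum_tB_J(\xi_t,\xi_t)\leq\frac{d^2}s\|J\|_2^2+\frac{2d+\|\Theta-\E\Theta\|}{s}\Tr J .
\]
The last coefficient does not depend on $J$, and its expectation is $o(\varepsilon)$.

\emph{Off-diagonal terms.} Let $\Delta'$ be an independent copy of $\Delta$. We decouple in the standard way \cite[Section 6.1]{Ver}. The sum over $t\neq t'$ is four times the average, over all subsets $\mathcal I$ of indices, of the sum over $t\in\mathcal I$, $t'\notin\mathcal I$. Replacing the second group by independent copies and using Jensen's inequality gives
\[
\E\sup_{J\in\cJ\setminus\{0\}}\frac{|\sum_{t\neq t'}B_J(\xi_t,\xi_{t'})|}{s^2\Tr J}
\leq4\,\E\sup_{J\in\cJ\setminus\{0\}}\frac{|B_J(\Delta,\Delta')|}{\Tr J}.
\]
The matrix $(J*J)/\Tr J$ lies in $\cT$. For $\Tr J\geq1$ this is the definition, and otherwise it holds because $J\in\cK_1$ and $J/\Tr J\in\cJ_1$.

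By \eqref{eq:dual},
\[
\Tr\big((J*J)^\Gamma(b_l\otimes b_j)\big)=\Tr\Psi_J(b_l)\Psi_J(b_j).
\]
Expanding $\Delta$ and $\Delta'$ in the basis $b_i\otimes b_j$, we find $B_J(\Delta,\Delta')=\Tr\big(\Delta\,\Lambda(J*J)\big)$. Here $\Lambda$ is the linear map defined by $\widehat{\Lambda(\tau)}=\widehat{\Delta'}\,\widehat{\tau^\Gamma}$, so that $\|\Lambda\|_{2\to2}\leq\|\Delta'\|_R$. Condition on $\Delta'$ and apply Lemma \ref{lem:compare} and (G1). The last expectation is then at most
\[
Cd^{-1}\,\E\|\Delta'\|_R\;w(\cT)=O(d^{-\eta/7})=o(\varepsilon).
\]
Markov's inequality now proves \eqref{eq:quad}.

Finally, fix a positive definite state $\omega$ and apply \eqref{eq:quad} to $J_t=J[e^{-t\omega^{-1}/2}]\in\cJ$. We have
\[
2\int_0^\infty\|J_t\|_2^2\,dt\leq\|J\|_h^2\leq\|J\|_c^2\leq1,\qquad
2\int_0^\infty\Tr J_t\,dt=2\Tr(\omega\Tr_1J)\leq2 .
\]
Statement (2) follows from \eqref{eq:h}.
\end{proof}

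\section{Applications to the PPT square conjecture}

\subsection{Entanglement swapping and undistillable partners}

Let $\rho$ be a state on $\C^d\otimes\C^d$, and let $\sigma$ be a state on $\C^n\otimes\C^k$. Charlie holds the two middle systems. An outcome of his measurement is described by an operator $M\geq0$ on $\C^d\otimes\C^n$. The unnormalized state of Alice and Bob after this outcome is
\[
\rho\star_M\sigma=\Tr_{\mathrm{Charlie}}\big[(\rho\otimes\sigma)(I\otimes M\otimes I)\big].
\]
The Bell outcome is $M=\Omega\Omega^*/d$, where $n=d$ and $\Omega=\sum_ie_i\otimes e_i$.

A matrix $\sigma\geq0$ is \emph{PPT} if $\sigma^\Gamma\geq0$. It is \emph{one-copy undistillable} if $\langle\psi,\sigma^\Gamma\psi\rangle\geq0$ for all $\psi$ of Schmidt rank at most two. PPT states, and more generally all undistillable states, are one-copy undistillable \cite{HHH}. Both classes are stable under local filters $\sigma\mapsto(A\otimes B)\sigma(A\otimes B)^*$.

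One-copy undistillable matrices satisfy the reduction criterion \cite{HH}:
\begin{equation}\label{eq:red}
I\otimes\Tr_1\sigma-\sigma=\sum_{i<j}(A_{ij}\otimes I)\sigma^\Gamma(A_{ij}\otimes I)^*\geq0,\qquad A_{ij}=e_{ij}-e_{ji}.
\end{equation}
The inequality holds because each $A_{ij}$ has rank two.

\begin{lemma}\label{lem:reduce}
Let $\sigma$ be PPT (respectively, one-copy undistillable), and let $M\geq0$. There are finitely many PPT (respectively, one-copy undistillable) matrices $J_r\in M_d\otimes M_{k_r}$, with $k_r\leq k$, $\Tr_1J_r=I$ and $J_r\leq I$, and there are matrices $B_r$, such that
\[
\rho\star_M\sigma=\sum_r(I\otimes B_r)\,\cL_{J_r}(\rho)\,(I\otimes B_r)^* .
\]
\end{lemma}

\begin{proof}
Write $M=\sum_rv_rv_r^*$ with $v_r=(I\otimes A_r^*)\Omega$, where $A_r:\C^n\to\C^d$. Put $\sigma_r=(A_r\otimes I)\sigma(A_r\otimes I)^*$. Then
\[
\rho\star_M\sigma=\sum_r\rho\star_{\Omega\Omega^*}\sigma_r=\sum_r\cL_{\sigma_r}(\rho).
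\]
Discard the terms with $\sigma_r=0$. For the others, restrict the second factor to the support of $\Tr_1\sigma_r$ and put $J_r=\sigma_r[(\Tr_1\sigma_r)^{-1/2}]$. Then $\Tr_1J_r=I$, and $J_r\leq I$ by \eqref{eq:red}.
\end{proof}

\subsection{Two separability criteria}

The first criterion has no dependence on the dimensions. Put $\nu(Z)=\|Z\|_\Gamma+\sqrt2\,\|Z\|_c$.

\begin{proposition}\label{prop:basic}
For every $Z\in M_d\otimes M_k$, the matrix $\nu(Z)I+\re Z$ is separable.
\end{proposition}

\begin{proof}
Fix $d$ and $k$. Let $t$ be the least number in $[1,\infty)$ such that $t\nu(Z)I+\re Z$ is separable for all $Z$. It exists because the separable cone is closed and has $I$ in its interior.

Let $\nu(Z)=1$, and write $b=\|Z\|_\Gamma$ and $r=\|Z\|_c$. By Lemma \ref{lem:prod}, the Hermitian matrix $B=Z^*Z+((Z^\Gamma)^*Z^\Gamma)^\Gamma$ satisfies $\|B\|_\Gamma\leq b^2+r^2$ and $\|B\|_c\leq2br$. Hence
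\[
\nu(B)\leq b^2+2\sqrt2\,br+r^2=1-r^2 .
\]
So $t(1-r^2)I-B$ is separable, and so is $I\otimes(tr^2I-\Tr_1Z^*Z)$. Adding both to $Q(\sqrt t,Z)$ from Lemma \ref{lem:Q} gives $2tI+2\sqrt t\,\re Z$. Thus $\sqrt t\,I+\re Z$ is separable. By minimality $t\leq\sqrt t$, that is, $t=1$.
\end{proof}

The second criterion is for flat matrices. Its leading term involves only the negative part of the spectrum, and the norm $\|\cdot\|_h$ enters quadratically. Both features are needed to get below $s=4d^2$.

\begin{proposition}\label{prop:fine}
For $L,\beta>0$ there is a constant $C=C(L,\beta)$ with the following property. Let $\ell=1+\lceil\log_2k\rceil$ and $0<\ell^2\varepsilon^{1/4}\leq1$. Let $X\in M_d\otimes M_k$ be Hermitian, and suppose that
\begin{enumerate}
\item $\|X\|_\Gamma\leq L$ and $\|X\|_c\leq L$;
\item $X\geq-\beta I$ and $X^\Gamma\geq-\beta I$;
\item $X$ and $X^\Gamma$ are $\varepsilon$-flat.
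\end{enumerate}
Then the matrix
\[
\Big(\beta+\frac{\|X\|_h^2}{2\beta}+C\ell^2\varepsilon^{1/4}\Big)I+X
\]
is separable.
\end{proposition}

\begin{proof}
Implicit constants depend only on $L$ and $\beta$. Put
\[
\delta=\ell\varepsilon^{1/4},\qquad\kappa^2=\beta+4\delta,\qquad\gamma=\frac{\|X\|_h^2}{4\beta}=O(1).
\]
We look for $Z$ such that $Q(\kappa,Z)$ equals $\kappa^2I+X$ up to an error that Proposition \ref{prop:basic} can absorb.

\emph{Step 1: the large eigenvalues.} Put $X_1=X$ and $X_2=X^\Gamma$. For $i=1,2$, let $\Pi_i$ be the projection that Lemma \ref{lem:thin} gives for $X_i$. Put
\[
N_i=\Pi_i^\perp X_i\Pi_i^\perp,\qquad Y_i=X_i\Pi_i-\tfrac12\Pi_iX_i\Pi_i .
\]
Then $X_i-N_i=Y_i+Y_i^*$ and $\|N_i\|\leq4\delta$. So $\kappa^2I+X_i-N_i\geq0$, and the corner of this matrix on $\Pi_i^\perp$ is $\kappa^2\Pi_i^\perp$. Its Schur complement
\[
\Pi_i\big(\kappa^2I+X_i-\kappa^{-2}X_i\Pi_i^\perp X_i\big)\Pi_i
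\]
is therefore positive. Let $S_i$ be the square root of the Schur complement, and put
\[
Z_i=S_i-\kappa\Pi_i+\kappa^{-1}\Pi_i^\perp X_i\Pi_i .
\]
Block multiplication gives $(\kappa I+Z_i)^*(\kappa I+Z_i)=\kappa^2I+X_i-N_i$, that is,
\begin{equation}\label{eq:chol}
\kappa(Z_i+Z_i^*)+Z_i^*Z_i=Y_i+Y_i^* .
\end{equation}

Both $Y_i$ and $Z_i$ have the form $A=\alpha X_i\Pi_i+\Pi_iA'\Pi_i$ with $|\alpha|,\|A'\|=O(1)$. By Lemma \ref{lem:prod}, such a matrix satisfies
\begin{equation}\label{eq:thinop}
\|A\|=O(1),\qquad\|A\|_c=O(\delta),\qquad\|A^\Gamma\|=O(\delta).
\end{equation}
Indeed, $\|A\|_c\leq\|A\|\|\Pi_i\|_c$ and $\|A^\Gamma\|\leq|\alpha|\|X_i\|_c\|\Pi_i\|_c+\|A'\|\|\Pi_i\|_c^2$.

\emph{Step 2: the remainder.} Put $E=X-(Y_1+Y_1^*)-(Y_2+Y_2^*)^\Gamma$. Then
\[
E=N_1-(Y_2+Y_2^*)^\Gamma,\qquad E^\Gamma=N_2-(Y_1+Y_1^*)^\Gamma .
\]
By \eqref{eq:thinop} we have $\|E\|_\Gamma=O(\delta)$ and $\|E\|_h\leq\|X\|_h+O(\delta)$. Lemma \ref{lem:split} gives $E=U+U^*$ with
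\[
\|U\|_\Gamma=O(\ell\delta),\qquad\|U\|_c/\kappa\leq\sqrt\gamma+O(\delta).
\]

\emph{Step 3: the certificate.} Take $Z=Z_1+Z_2^\Gamma+U/\kappa$. By \eqref{eq:chol},
\[
\kappa(Z+Z^*)=X-Z_1^*Z_1-(Z_2^*Z_2)^\Gamma .
\]
Hence
\begin{equation}\label{eq:cert}
Q(\kappa,Z)=\kappa^2I+X+\re(T_1+T_2^\Gamma)+I\otimes\Tr_1Z^*Z,
\end{equation}
where
\[
T_1=(Z-Z_1)^*(Z+Z_1),\qquad T_2=(Z^\Gamma-Z_2)^*(Z^\Gamma+Z_2).
\]
In each of these two products, the first factor has operator norm $O(\ell\delta)$ and the second has operator norm $O(1)$. The matrices $Z$, $Z\pm Z_1$ and $Z^\Gamma\pm Z_2$ all have $\|\cdot\|_c\leq\sqrt\gamma+O(\delta)$. Lemma \ref{lem:prod} therefore gives
\[
\|T_i\|=O(\ell\delta),\qquad\|T_i\|_c=O(\ell\delta),\qquad\|T_i^\Gamma\|\leq\gamma+O(\delta).
\]
Thus $T=T_1+T_2^\Gamma$ satisfies $\nu(T)\leq\gamma+O(\ell\delta)$.

Add to \eqref{eq:cert} the separable matrices $\nu(T)I-\re T$ and $I\otimes(\|Z\|_c^2I-\Tr_1Z^*Z)$. It follows that $(\kappa^2+\nu(T)+\|Z\|_c^2)I+X$ is separable. The coefficient of $I$ is at most $\beta+2\gamma+O(\ell\delta)$, as required.
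\end{proof}

\subsection{The PPT square conjecture holds when one state is generic}

\begin{theorem}\label{thm:main}
Fix $0<\eta\leq1/2$. There are $c>0$ and $d_0$ such that the following holds for all $d\geq d_0$ and $s\geq7d^2/2$. With probability at least $1-e^{-cs}$, a state $\rho$ with distribution $\mu_{d^2,s}$ has this property: for all $n\geq1$ and $k\leq d^{3/2-\eta}$, every PPT state $\sigma$ on $\C^n\otimes\C^k$ and every $M\geq0$, the matrix $\rho\star_M\sigma$ is separable.
\end{theorem}

\begin{proof}
Let $\mathcal C$ be the class of all PPT matrices $J\in M_d\otimes M_k$ with $k\leq d^{3/2-\eta}$ and $\Tr_1J=I$. By \eqref{eq:red} they satisfy $J\leq I$. For Hermitian $D$ define
\[
f(D)=\min\{t\geq0:\ tI+\cL_J(D)\text{ is separable for all }J\in\mathcal C\}.
\]
Since $\cL_J(W/s)=I+\cL_J(\Delta)$, Lemma \ref{lem:reduce} shows that $\rho=W/\Tr W$ has the required property whenever $f(\Delta)\leq1$.

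The function $f$ is subadditive and positively homogeneous. By Proposition \ref{prop:basic} and Lemma \ref{lem:L},
\begin{equation}\label{eq:f}
f(D)\leq\|D\|_\Gamma+\sqrt2\,\|D\|_R\leq3\|D\|_2 .
\end{equation}
So $f$ is convex and $3$-Lipschitz.

Put $\lambda=7/2$ and $s_0=\lfloor\lambda d^2\rfloor$. It is enough to find a constant $t<1$ such that
\begin{equation}\label{eq:enough}
\liminf_{d\to\infty}\Pb\big(f(\Delta^{(s_0)})\leq t\big)>0 .
\end{equation}
Indeed, apply Lemma \ref{lem:conc} with $u=(1-t)/2$. For large $d$, concentration and \eqref{eq:enough} force $\E f(\Delta^{(s_0)})\leq t+u$. By monotonicity, $\E f(\Delta^{(s)})\leq t+u$ for all $s\geq s_0$. Concentration then gives $\Pb(f(\Delta^{(s)})>1)\leq e^{-cs}$.

Now let $s=s_0$ and $x=\sqrt{2/7}$, and note that $2x-x^2<4/5$. By Lemma \ref{lem:compare} and Markov's inequality, $\|\Delta\|_R\leq12$ with probability at least $1/2$ for large $d$. By (G4) and Theorem \ref{thm:uniform}, with probability at least $1/3$ we also have
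\[
\Delta\geq-\tfrac45I,\qquad\|\Delta\|_\Gamma\leq12,
\]
together with the conclusions of Theorem \ref{thm:uniform}. Those conclusions cover all smaller $k$ as well, by extending $J$ by zero. We work on this event.

Let $J\in\mathcal C$ and $X=\cL_J(\Delta)$. We check the hypotheses of Proposition \ref{prop:fine} with $L=12$, $\beta=4/5$ and $\varepsilon=d^{-\eta/8}$. Hypothesis (1) follows from Lemma \ref{lem:L}, and hypothesis (3) from Theorem \ref{thm:uniform}. Since $\Psi_J$ is unital and completely positive, $X\geq-\beta I$. Since $J$ is PPT, the map $y\mapsto\Psi_J(y)^T$ is also unital and completely positive. Applying it to the second factor of $\Delta$ gives $(X^\Gamma)^T$, so $X^\Gamma\geq-\beta I$. This is hypothesis (2).

For large $d$ we have $\|X\|_h^2\leq3/10$. Also $\ell^2\varepsilon^{1/4}\to0$, uniformly in $J$. Proposition \ref{prop:fine} gives
\[
f(\Delta)\leq\frac45+\frac{3/10}{8/5}+o(1)=\frac{79}{80}+o(1).
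\]
Hence \eqref{eq:enough} holds with $t=0.99$.
\end{proof}

The next statement needs no assumption on the environment dimension.

\begin{corollary}\label{cor:alls}
There are $C,c>0$ such that the following holds for all $d,s\geq1$. The set of PPT states $\rho$ on $\C^d\otimes\C^d$ for which $\rho\star_M\sigma$ is entangled, for some PPT state $\sigma$ on $\C^d\otimes\C^d$ and some $M\geq0$, has $\mu_{d^2,s}$-measure at most $Ce^{-cd}$.
\end{corollary}

\begin{proof}
For $s\geq7d^2/2$, use Theorem \ref{thm:main} with $\eta=1/2$. For $s\leq7d^2/2$, Aubrun \cite[Section 8]{Aub} proved that $\rho$ is PPT with probability at most $Ce^{-cs}$. This settles the case $s\geq d$.

If $s<d$, then $\Tr_1\rho$ is almost surely invertible, and $\rho[(\Tr_1\rho)^{-1/2}]$ has trace $d$ and rank less than $d$. Its norm exceeds one, so $\rho$ violates \eqref{eq:red} and is not PPT.
\end{proof}

Let $\Phi$ be the random quantum channel on $M_d$ with Choi matrix $(A\otimes I)W(A\otimes I)$, where $A=(\Tr_2W)^{-1/2}$; see \cite{KNPPZ}.

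\begin{corollary}\label{cor:channel}
For large $d$ and $s\geq7d^2/2$, with probability at least $1-2e^{-cs}$, both $\Psi\circ\Phi$ and $\Phi\circ\Psi$ are entanglement breaking for every PPT map $\Psi:M_d\to M_d$. On this event, $\Phi^2$ is entanglement breaking whenever $\Phi$ is PPT.
\end{corollary}

\begin{proof}
The channel $\Phi$ is $\Psi_W$ preceded by a conjugation. The Choi matrix of $\Psi_J\circ\Psi_W$ is $\cL_J(W)$, which is separable for all PPT $J$ on the event of Theorem \ref{thm:main}. This settles $\Psi\circ\Phi$.

For the other order, absorb the conjugation into $\Psi$ and take adjoints, which preserve PPT maps and entanglement breaking maps. The adjoint of $\Psi_W$ has Choi matrix $F\overline WF$, where $F$ is the flip. This matrix has the same law as $W$, so Theorem \ref{thm:main} applies again.
\end{proof}

We end with partners that need not be PPT.

\begin{theorem}\label{thm:und}
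Let $\rho$ have distribution $\mu_{d^2,s}$.
\begin{enumerate}
\item There is $c>0$ such that, for large $d$ and all $s\geq50d^2$, the following holds with probability at least $1-e^{-cs}$. For all $n,k\geq1$, every one-copy undistillable state $\sigma$ on $\C^n\otimes\C^k$ and every $M\geq0$, the matrix $\rho\star_M\sigma$ is separable.
\item Fix $\lambda>81/16$ and $0<\eta\leq1/2$. If $k$ is restricted to $k\leq d^{3/2-\eta}$, then (1) holds for all $s\geq\lambda d^2$, with constants depending on $\lambda$ and $\eta$.
\item Fix $0<\lambda<4$ and let $s=\lfloor\lambda d^2\rfloor$. With probability tending to one, there is a one-copy undistillable state $\sigma$ on $\C^d\otimes\C^d$ whose swap with $\rho$, for the Bell outcome, is not PPT.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) and (2), define $f$ as in the proof of Theorem \ref{thm:main}. Now $\mathcal C$ is the class of one-copy undistillable $J$ with $\Tr_1J=I$, in the allowed dimensions. The bound \eqref{eq:f} still holds, so it is again enough to verify \eqref{eq:enough} at $s_0=\lfloor\lambda d^2\rfloor$. Put $x=\lambda^{-1/2}$.

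(1) Take $\lambda=50$. By (G4), $\|\Delta\|_\Gamma\leq2x+x^2+o(1)$ in probability. By Lemma \ref{lem:compare} and Markov's inequality, $\|\Delta\|_R\leq1.01\cdot2\sqrt2\,x(1+x)$ with probability bounded away from zero. Since $6x+5x^2<0.95$, the bound \eqref{eq:f} gives \eqref{eq:enough} with $t=0.96$.

(2) Here $9x/4<1$, so we can choose $\beta>2x$ with $\beta+x^2/(2\beta)<1$. By (G4), both $\Delta$ and $\Delta^\Gamma$ are at least $-\beta I$ with probability tending to one. The same then holds for $X=\cL_J(\Delta)$ and $X^\Gamma=\cL_J(\Delta^\Gamma)$, for all $J\in\mathcal C$. The other hypotheses of Proposition \ref{prop:fine} are checked as in Theorem \ref{thm:main}. We obtain $f(\Delta)\leq\beta+x^2/(2\beta)+o(1)$ with probability at least $1/3$.

(3) Let $N\geq0$ be the negative part of $Y=I+\Delta^\Gamma$. The map $\Delta\mapsto N$ is $1$-Lipschitz for $\|\cdot\|_2$ and vanishes at zero. The law of $Y$ is invariant under local unitaries, so $\E N=\theta_dI$ for a scalar $\theta_d$. Since $2x>1$, (G4) gives $\theta_d\geq\theta$ for some $\theta>0$ and all large $d$.

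By Lemma \ref{lem:conc}, for each unit vector $\psi$ we have $\langle\psi,N^\Gamma\psi\rangle\geq\theta/2$ with probability at least $1-e^{-cs}$. The unit vectors of Schmidt rank at most two have a $d^{-2}$-net of size $\exp(Cd\log d)$. Moreover $\|N^\Gamma\|\leq\|\Delta\|_2\leq d^{3/2}$ with probability tending to one. A union bound shows that, with probability tending to one, $N$ is nonzero and one-copy undistillable.

The matrix $J=F\overline NF$ is then one-copy undistillable too, and $(\Omega\Omega^*)*J=N$. By \eqref{eq:dual},
\[
\langle\Omega,\cL_J(W/s)^\Gamma\,\Omega\rangle=\Tr NY=-\|N\|_2^2<0 .
\]
Take $\sigma=J/\Tr J$.
\end{proof}

\section{Conclusion}

Although the PPT square conjecture is false, a typical induced PPT state in large dimension belongs to no counterexample whose other state has the same size. Independence plays no role, and neither does the choice of measurement. For one-copy undistillable partners of the same size, the transition takes place between $s=4d^2$ and $s=\frac{81}{16}d^2$. In particular, the PPT hypothesis on $\sigma$ in Theorem \ref{thm:main} cannot be weakened to one-copy undistillability.

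Three questions remain open here. First, for $7d^2/2\leq s<50d^2$ our proof needs $k\leq d^{3/2-\eta}$, and we do not know whether this restriction can be removed. Second, the constant $7/2$ is not optimized, and we do not know whether $d^2$ is the right order for PPT partners. Third, our results concern induced measures. They do not cover the uniform measure on the set of PPT states, which is obtained by conditioning $\mu_{d^2,d^2}$ on an event of very small probability.

\begin{thebibliography}{99}

\bibitem{AL} J. An and S. Lee, Beyond the positive partial transpose squared conjecture, arXiv:2607.15947 (2026).

\bibitem{Aub} G. Aubrun, Partial transposition of random states and non-centered semicircular distributions, Random Matrices Theory Appl. 1 (2012); arXiv:1011.0275.

\bibitem{AS} G. Aubrun and S. J. Szarek, \emph{Alice and Bob Meet Banach}, American Mathematical Society, 2017.

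\bibitem{ASY} G. Aubrun, S. J. Szarek and D. Ye, Entanglement thresholds for random induced states, Comm. Pure Appl. Math. 67 (2014); arXiv:1106.2264.

\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.

\bibitem{Bau} S. B\"auml, \emph{On bound key and the use of bound entanglement}, Diploma thesis, Universit\"at Wien, 2010.

\bibitem{CYT} L. Chen, Y. Yang and W.-S. Tang, Positive-partial-transpose square conjecture for $n=3$, Phys. Rev. A 99 (2019).

\bibitem{CMW} M. Christandl, A. M\"uller-Hermes and M. M. Wolf, When do composed maps become entanglement breaking?, Ann. Henri Poincar\'e 20 (2019); arXiv:1807.01266.

\bibitem{CYZ} B. Collins, Z. Yin and P. Zhong, The PPT square conjecture holds generically for some classes of independent states, J. Phys. A 51 (2018); arXiv:1803.00143.

\bibitem{CF} T. Correia and I. Faisal, Disproving the PPT$^k$ conjecture for every $k$: no fixed power breaks entanglement for all PPT channels, arXiv:2612.27195 (2026).

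\bibitem{FF} K. Fang and H. Fawzi, The sum-of-squares hierarchy on the sphere and applications in quantum information theory, Math. Program. 190 (2021).

\bibitem{GB} L. Gurvits and H. Barnum, Largest separable balls around the maximally mixed bipartite quantum state, Phys. Rev. A 66 (2002).

\bibitem{HM} U. Haagerup and M. Musat, On the best constants in noncommutative Khintchine-type inequalities, J. Funct. Anal. 250 (2007).

\bibitem{HP} U. Haagerup and G. Pisier, Bounded linear operators between $C^*$-algebras, Duke Math. J. 71 (1993).

\bibitem{HH} M. Horodecki and P. Horodecki, Reduction criterion of separability and limits for a class of distillation protocols, Phys. Rev. A 59 (1999).

\bibitem{HHH} M. Horodecki, P. Horodecki and R. Horodecki, Mixed-state entanglement and distillation: is there a ``bound'' entanglement in nature?, Phys. Rev. Lett. 80 (1998).

\bibitem{KNPPZ} R. Kukulski, I. Nechita, {\L}. Pawela, Z. Pucha{\l}a and K. \.Zyczkowski, Generating random quantum channels, J. Math. Phys. 62 (2021).

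\bibitem{NOP} M. Navascu\'es, M. Owari and M. B. Plenio, Power of symmetric extensions for entanglement detection, Phys. Rev. A 80 (2009).

\bibitem{NP} I. Nechita and S.-J. Park, Random covariant quantum channels, arXiv:2403.03667 (2024).

\bibitem{OAI} OpenAI, Entanglement with zero distillable secret key in local dimension ten, preprint (2026), \url{github.com/openai/math}.

\bibitem{Park} S.-J. Park, Every PPT channel has finite entanglement breaking index, arXiv:2608.13551 (2026).

\bibitem{Tro} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{ZS} K. \.Zyczkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, J. Phys. A 34 (2001).

\end{thebibliography}

\end{document}
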